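# Categorizations of a confounder that serve every disease

Claude

*Autonomous unpublished manuscript*

**Summary.** Whether merging the levels of a confounder reduces bias depends on the disease. We ask whether a categorization can be chosen, from the distribution of exposure and covariate alone, to serve every disease. We consider population risks standardized to the exposed population, assume positivity, and allow individuals to be allocated to classes at random.

A categorization is called safe if it reduces bias whenever full adjustment does. A safe categorization retains the same share of the full adjustment for every disease. No merging of levels with different odds of exposure is safe, but a random dichotomy is safe whenever the odds are bounded. When the odds have a continuous positive density on a compact interval, we find the sharp asymptotic form of the best share for $k$ classes.

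For every distribution and every $k$, we then find the categorization whose largest departure from full adjustment, over all diseases, is least. If odds ratios of exposure between covariate values are at most $\Gamma$, this departure is at most $k^{-1}\tanh\{\log(\Gamma)/(4k)\}$, and the bound is sharp. For a non-atomic covariate and any finite list of diseases, the same guarantees are achieved by ordinary partitions, which may depend on the list. Ignorability is not assumed.

*Keywords:* Confounding; Misclassification; Occasional confounder; Propensity score; Standardization; Subclassification

## 1. Introduction

Confounders are often categorized before they are controlled, and the choice of categories matters. Geng *et al.* (2002) defined a confounder as a covariate whose control reduces bias. They called a covariate an occasional confounder if this is true for some partition of its levels, and they noted that the observed data do not reveal such a partition. Their definition concerns one disease and places no limit on the number of classes. A cohort, however, is usually stratified once and then used for many diseases. It is therefore natural to ask whether one coarse categorization can be right for all of them, and what its coarseness must cost.

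Earlier work follows two main lines. The first concerns the direction of the change produced by imperfect control. Greenland (1980) discussed partial control by a misclassified covariate. Ogburn and VanderWeele (2013) and Gabriel *et al.* (2022) gave conditions under which a coarsened confounder still reduces bias, and Liu (2026) gave conditions for the sign of the remaining bias. These conditions restrict the dependence of the disease on the covariate, typically through monotonicity.

The second line concerns the size of the remaining bias. Cochran (1968) found that five classes remove about 90% of the bias for a linear regression and several standard distributions. Rosenbaum and Rubin (1984) applied this to the propensity score. The bounds for $k$ classes that underlie Wang and Zhou (2016) are of order $1/k$. For a discretized mediator, Ou and Nabi (2026) obtained order $1/k^2$ by changing the functional and assuming a twice differentiable regression. Brumberg *et al.* (2024) used linear programming and randomized rounding to refine strata so that specified covariates are balanced.

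In this paper we keep ordinary standardization and place no restriction on the disease. The freedom that we use is to divide the individuals at one level of the covariate between classes. Our categorizations split each value linearly between two neighbouring knots. This device is familiar from dual quantization (Pagès and Wilbertz, 2012), and Kakade and Foster (2008) combined it with a fixed point argument in calibrated forecasting. What we add is the choice of knots and the proof that no categorization of any form does better. This optimality is asymptotic in theorem 1 and exact in theorem 2.

Section 2 defines safe categorizations and characterizes them. Section 3 studies how much of the adjustment they can retain. Section 4 gives the minimax categorization, and Section 5 transfers the results to ordinary partitions. Section 6 contains some remarks. The longer proofs are in the appendices.

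## 2. Safe categorization

Let $E$ be an exposure with values $e$ and $\bar e$, and let $D_{\bar e}$ be the binary response in the absence of exposure. Let $C$ be a covariate with values in a measurable space $\Delta$. It may be discrete, continuous or multivariate.

Write $\mu$ and $\nu$ for the distributions of $C$ in the unexposed and exposed populations. We assume positivity, i.e. that $\nu$ has a density $w$ with respect to $\mu$. The variable $W=w(C)$ is proportional to the odds of exposure given $C$, and so is equivalent to the propensity score of Rosenbaum and Rubin (1983).

Expectations $\mathbb E$, variances and distributions of $W$ always refer to the unexposed population. Thus $\mathbb E(W)=1$. We assume that $W$ is not constant, since otherwise no adjustment has any effect. Its essential infimum and supremum then satisfy $0\le\alpha<1<\beta\le\infty$.

For our purposes a *disease* is a pair $(r,\theta)$, where

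$$r(x)=P(D_{\bar e}=1\mid E=\bar e,C=x),\qquad \theta=P(D_{\bar e}=1\mid E=e).$$

The risk function $r$ is observable, whereas $\theta$ is hypothetical. Every measurable $r:\Delta\to[0,1]$ and every $\theta\in[0,1]$ are allowed. The crude and fully standardized proportions are

$$P_0=\mathbb E\{r(C)\},\qquad P_\Delta=\mathbb E\{r(C)W\}.$$

As in Geng *et al.* (2002), $C$ is a *confounder* for the disease if $|\theta-P_\Delta|<|\theta-P_0|$.

### 2.1. Definitions

*Definition 1.* A *categorization* with at most $k$ classes is a vector $q=(q_1,\dots,q_k)$ of non-negative measurable functions on $\Delta$ with sum 1. An individual with $C=x$ receives the label $Z=i$ with probability $q_i(x)$, independently of exposure and responses. If each $q_i$ takes only the values 0 and 1, then $q$ is a *partition*.

Classes of probability 0 are discarded. Put

$$Y=\mathbb E(W\mid Z),\qquad w_q(C)=\mathbb E(Y\mid C).$$

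On class $i$, the value of $Y$ is $P(Z=i\mid E=e)/P(Z=i\mid E=\bar e)$. Standardization over the classes therefore gives

$$P_q=\sum_i P(D_{\bar e}=1\mid E=\bar e,Z=i)\,P(Z=i\mid E=e)=\mathbb E\{r(C)Y\}=\mathbb E\{r(C)w_q(C)\}.\tag{1}$$

The labels need not actually be drawn, since each individual may be counted in class $i$ with weight $q_i(C)$. For two classes, with $\pi=\mathbb E\{q_2(C)\}$, direct calculation gives

$$w_q-1=\frac{\operatorname{cov}\{W,q_2(C)\}}{\pi(1-\pi)}\,(q_2-\pi).\tag{2}$$

*Definition 2.* A categorization $q$ is *safe* if $|\theta-P_q|<|\theta-P_0|$ for every disease for which $C$ is a confounder.

### 2.2. Criterion

Rubin (1976) observed that matching protects against increased bias in all linear functions of the covariates only when it reduces all their biases by the same percentage. The following criterion applies his idea to all risk functions.

**Proposition 1.** A categorization $q$ is safe if and only if $w_q-1=\lambda(w-1)$ almost surely for some $\lambda\in(0,1]$. In that case

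$$P_q=(1-\lambda)P_0+\lambda P_\Delta\quad\text{for every disease.}\tag{3}$$

*Proof.* The condition implies equation (3), and safety then follows from the convexity of $|\theta-\cdot|$.

Conversely, for bounded $h$ put $L(h)=\mathbb E\{h(C)(W-1)\}$ and $L_q(h)=\mathbb E[h(C)\{w_q(C)-1\}]$. Both functionals vanish on constants. Suppose that $L(h)>0$. Rescale $h$ to a risk function by an increasing affine map, and take $\theta=P_\Delta$. Then $C$ is a confounder, and safety gives $L_q(h)>0$.

Let $h_0=1(w>1)$, so that $L(h_0)>0$. If $L(h)=0$, then $L_q(\pm h+\varepsilon h_0)>0$ for all $\varepsilon>0$, and hence $L_q(h)=0$. Thus $L_q=\lambda L$ with $\lambda>0$. Finally, Jensen's inequality gives $\mathbb E|w_q(C)-1|\le\mathbb E|Y-1|\le\mathbb E|W-1|$, so $\lambda\le1$. □

We call $\lambda$ the *share* of $q$. When $\theta=P_\Delta$, it is the proportion of the bias that is removed.

**Corollary 1.** A partition is safe if and only if $w$ is almost surely constant on each class.

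*Proof.* For a partition, $w_q$ is constant on each class. If the partition is safe, the same is true of $w=1+(w_q-1)/\lambda$. Conversely, if $w$ is constant on each class then $w_q=w$. □

Thus every merging of levels with different odds of exposure fails for some disease. Random allocation changes the conclusion.

**Proposition 2.** A safe categorization with finitely many classes exists if and only if $\beta<\infty$. In that case the dichotomy $q_2=(w-\alpha)/(\beta-\alpha)$ is safe, with share

$$\frac{\operatorname{var}(W)}{(1-\alpha)(\beta-1)},$$

and no safe dichotomy has a larger share.

*Proof.* Since $w_q$ is bounded, proposition 1 shows that $\beta<\infty$ is necessary. Substitution in equation (2) gives the stated share.

For any safe dichotomy, let $X=1+(Y-1)/\lambda$. Then $\mathbb E(X\mid C)=W$, so the two values of $X$ satisfy $d_1\le\alpha$ and $d_2\ge\beta$. The result follows from

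$$\operatorname{var}(W)=\operatorname{cov}(W,X)=\operatorname{cov}(Y,X)=\lambda\operatorname{var}(X)=\lambda(1-d_1)(d_2-1).\qquad\square$$

## 3. Share retained by $k$ classes

### 3.1. An example

Table 1 uses the population sizes of the four age groups in the example of Geng *et al.* (2002), with a new disease. Let $p=\{\{1,2\},\{3,4\}\}$ be their partition into 20-year groups, which removed all the bias for the disease that they considered. Let $q$ be the dichotomy of proposition 2.

**Table 1.** A partition $p$ and a safe dichotomy $q$

| | $C=1$ | $C=2$ | $C=3$ | $C=4$ |
|---|---|---|---|---|
| Number exposed | 50 | 100 | 100 | 50 |
| Number unexposed | 50 | 50 | 100 | 100 |
| $w$ | 1 | 2 | 1 | 1/2 |
| $w_p$ | 3/2 | 3/2 | 3/4 | 3/4 |
| $q_2$ | 1/3 | 1 | 1/3 | 0 |
| $w_q$ | 1 | 3/2 | 1 | 3/4 |
| Risk $r$ | 0.1 | 0.5 | 0.7 | 0.2 |

Here $P_0=0.40$ and $P_\Delta=0.45$. Suppose that $\theta=0.45$. Since $P_p=0.375$, the partition increases the bias by half.

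The dichotomy $q$ has the same class sizes as $p$ in both populations, but $P_q=0.425$. Because $w_q-1=(w-1)/2$, it makes exactly half of the full adjustment whatever is entered in the last row.

### 3.2. Definitions

*Definition 3.* The *linear categorization* with knots $t_1<\dots<t_k$ is as follows. If $t_i\le W\le t_{i+1}$, the individual is put in class $i+1$ with probability $(W-t_i)/(t_{i+1}-t_i)$ and otherwise in class $i$. If $W<t_1$ the class is 1, and if $W>t_k$ it is $k$.

For $a<b$, define

$$J(a,b)=\mathbb E\left\{\frac{(W-a)(b-W)}{b-a}\,1(a<W<b)\right\}.$$

Its limiting forms are $J(-\infty,b)=\mathbb E(b-W)_+$ and $J(a,\infty)=\mathbb E(W-a)_+$, and we set $J(a,a)=0$. Enlarging the interval cannot decrease $J$. Also define

$$T(x)=\mathbb E\{(W-1)1(W>x)\},\qquad \bar T(a,b)=\frac1{b-a}\int_a^bT(x)\,dx .$$

The function $T$ is positive on $(\alpha,\beta)$, non-decreasing up to 1 and non-increasing thereafter.

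Let $\lambda_k$ be the supremum of the shares of safe categorizations with at most $k$ classes. We say that $W$ *takes more than $k$ values* if no set of $k$ points has probability 1. If this fails, stratification on $W$ itself reproduces full adjustment.

### 3.3. The best share

**Theorem 1.** Suppose that $\beta<\infty$.

(a) If $k\ge2$ and $W$ takes more than $k$ values, there are knots $\alpha=d_1<\dots<d_k=\beta$ and a number $\kappa>0$ such that

$$J(d_i,d_{i+1})=\kappa\,\bar T(d_i,d_{i+1}),\qquad i=1,\dots,k-1.$$

The linear categorization with any such knots is safe, with share $1/(1+\kappa)$.

(b) If $W$ has a density $f$ that is continuous and positive on $[\alpha,\beta]$, then

$$\lim_{k\to\infty}k^2(1-\lambda_k)=\frac16\left[\int_\alpha^\beta\left\{\frac{f(x)}{T(x)}\right\}^{1/2}dx\right]^2,$$

and the categorizations in part (a) attain this limit.

*Proof.* The proof is given in Appendix A.

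For example, let $W$ be uniform on $[1-\rho,1+\rho]$, where $0<\rho\le1$. On the interval $(1+\rho u,1+\rho v)$ we have

$$J/\bar T=\frac{(v-u)^2}{3-u^2-uv-v^2}.$$

Take the rescaled Chebyshev points

$$d_i=1-\rho\,\frac{\cos\{(2i-1)\pi/(2k)\}}{\cos\{\pi/(2k)\}}.$$

The ratio then equals $4t^2/(3-t^2)$ on every interval, where $t=\tan\{\pi/(2k)\}$. The share is therefore

$$\{1+2\cos(\pi/k)\}/3 .$$

Five classes make 87.3% of the full adjustment. This is close to Cochran's figure, but it holds exactly for every disease, however irregular its risk function.

## 4. Minimax categorization

Safety controls the error in relative terms. We now control it in absolute terms.

*Definition 4.* The *residual* of a categorization $q$ is

$$R(q)=\sup_r|P_\Delta-P_q|=\tfrac12\,\mathbb E|W-w_q(C)|.$$

The two expressions agree because $W$ and $w_q(C)$ both have mean 1. For every disease $|\theta-P_q|\le|\theta-P_\Delta|+R(q)$. Thus $R(q)$ bounds the bias that is added by categorizing. It is exactly the worst-case bias when $C$ suffices to control confounding.

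**Theorem 2.** Let $k\ge1$ and suppose that $W$ takes more than $k$ values. Put $c_0=-\infty$ and $c_{k+1}=\infty$.

(a) There is a unique sequence of finite knots $c_1<\dots<c_k$ such that

$$J(c_0,c_1)=J(c_1,c_2)=\dots=J(c_k,c_{k+1}).$$

Their common value, denoted by $\tau_k$, is positive.

(b) The linear categorization with these knots has $w_q=\min\{\max(w,c_1),c_k\}$ and $R(q)=\tau_k$.

(c) There are $k+1$ risk functions such that every categorization with at most $k$ classes has $P_\Delta-P_q\ge\tau_k$ for at least one of them.

Hence $\tau_k$ is the least residual among all categorizations with at most $k$ classes.

*Proof.* The proof is given in Appendix B.

We set $\tau_k=0$ if $W$ takes at most $k$ values. By part (b), the best stratification is equivalent to weighting by truncated odds of exposure. Between the two extreme knots the division into classes causes no error at all.

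In Table 1, the knots for $k=2$ are $3/4$ and $3/2$, and $\tau_2=1/12$. The minimax dichotomy happens to be the safe dichotomy $q$. The best of the seven ordinary dichotomies has residual $1/10$. The 20-year partition has residual $1/6$, the same as no adjustment.

The next result requires only the range of the odds of exposure.

**Theorem 3.** Suppose that $\alpha>0$ and $\beta/\alpha\le\Gamma<\infty$. Then

$$\tau_k\le\frac1k\tanh\left(\frac{\log\Gamma}{4k}\right)\le\frac{\log\Gamma}{4k^2}.$$

For every $k\ge1$ and $\Gamma>1$, the first inequality is an equality for some covariate with $k+1$ levels.

*Proof.* The proof is given in Appendix C.

The case $k=1$ is a known bound on total variation distance (see Cohen and Fausti (2023)). If the propensity score lies between 0.1 and 0.9, the bound is 0.8 for no adjustment, 0.044 for five classes and 0.011 for ten.

**Corollary 2.** Suppose that $\beta<\infty$ and that $W$ has a density $f$ that is continuous and positive on $[\alpha,\beta]$. Then

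$$k^2\tau_k\to\frac16\left(\int_\alpha^\beta f^{1/2}\right)^2 .$$

In contrast, every partition $p$ with at most $k$ classes has $R(p)\ge1/(8k\max f)$.

*Proof.* The knots divide $[\alpha,\beta]$ into $k+1$ intervals, of lengths $h_0,\dots,h_k$. For some $\xi_i$ in the $i$th interval, $\tau_k=f(\xi_i)h_i^2/6$ for the inner intervals and $\tau_k=f(\xi_i)h_i^2/2$ for the two outer ones. Therefore

$$(6\tau_k)^{1/2}\,(k-1+2/\sqrt3)=\sum_i f(\xi_i)^{1/2}h_i .\tag{4}$$

The right-hand side is bounded, so $\tau_k\to0$ and $\max_i h_i\to0$. The sum then converges to $\int f^{1/2}$.

For a partition, $w_p(C)=Y$ takes at most $k$ values. Hence $|W-Y|\le t$ has probability at most $2kt\max f$. Integration over $t$ gives $\mathbb E|W-Y|\ge1/(4k\max f)$. □

For $W$ uniform on $[1/2,3/2]$, equation (4) gives $\tau_5\approx0.0063$. A partition needs at least 20 classes to match this.

## 5. Ordinary partitions for multiple diseases

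The limitations of partitions in corollaries 1 and 2 arise because one partition must serve infinitely many diseases. For a continuous covariate they disappear when the list of diseases is finite, however long it may be.

We use the following theorem of Dvoretzky *et al.* (1951). Given finitely many finite non-atomic measures $\mu_l$ on $\Delta$ and a categorization $q$, there is a measurable partition $\omega_1,\dots,\omega_k$ with $\mu_l(\omega_i)=\int q_i\,d\mu_l$ for all $l$ and $i$.

**Corollary 3.** Suppose that $\mu$ is non-atomic, and consider $m<\infty$ diseases with risk functions $r_1,\dots,r_m$.

(a) If $C$ is a confounder for each disease, a single partition into two classes reduces the bias for all of them.

(b) If a safe categorization with at most $k$ classes has share $\lambda$, some partition with at most $k$ classes satisfies equation (3) for all $m$ diseases.

(c) Some partition $p$ with at most $k$ classes has $|P_\Delta-P_p|\le\tau_k$ for all $m$ diseases. If $m\ge k+1$, there are risk functions for which no smaller bound is attainable.

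The partitions depend on $\mu$, $\nu$ and the $r_j$, but not on the hypothetical proportions.

*Proof.* Apply the cited theorem to $\mu$, $\nu$ and the measures $r_j\,d\mu$. By equation (1), any categorization can be replaced by a partition with the same $m$ standardized proportions. This gives part (b) and, with theorem 2, part (c).

For part (a), we must allow $W$ to be unbounded. Let $V=\min(W,M)/M$ with $M>\alpha$, and take $q_2(C)=\varepsilon V$ with $0<\varepsilon<1$. Equation (2) gives, for disease $j$,

$$P_q-P_0=\varepsilon\,\frac{\operatorname{cov}(W,V)\operatorname{cov}\{r_j(C),V\}}{\mathbb E(V)\{1-\varepsilon\,\mathbb E(V)\}} .$$

Here $\operatorname{cov}(W,V)>0$. As $M\to\infty$, $M\operatorname{cov}\{r_j(C),V\}$ tends to $P_\Delta-P_0$, which is non-zero because $C$ is a confounder. Choose first $M$ large and then $\varepsilon$ small. Then $P_q$ lies strictly between $P_0$ and $P_\Delta$ for every $j$, so the bias is reduced for every disease. Finally, replace $q$ by a partition. □

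## 6. Concluding remarks

Whether a covariate is a confounder cannot be decided from the observed data. If its odds of exposure are bounded, however, it can be categorized without reference to any disease so that it remains a confounder whenever it was one. The categorization that does so may be viewed as a deliberate non-differential misclassification. For a fixed number of classes, well-chosen misclassification can control confounding better than every error-free grouping.

Our results concern populations, and we have not studied the effect of estimating $w$. The classes in corollary 3 need not be intervals. The minimax residual is determined for every $k$, but we have determined the best safe share only for $k=2$ and asymptotically. We do not know whether the knots of theorem 1 are exactly optimal for intermediate $k$.

## Appendix A: Proof of theorem 1

We begin with a lemma that is also used in Appendix B.

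**Lemma 1.** Let $H_1,\dots,H_n$ be continuous non-negative functions on the set of sequences $0=t_0\le t_1\le\dots\le t_n=1$. Suppose that $H_i=0$ whenever $t_{i-1}=t_i$, and that the $H_i$ never all vanish. Then at some strictly increasing sequence they are all equal and positive.

*Proof.* The differences $t_i-t_{i-1}$ are barycentric co-ordinates on a simplex. Consider the closed sets $\{H_i=\max_lH_l\}$. A point whose $i$th co-ordinate is 0 does not belong to the $i$th set. Each face is therefore covered by the sets corresponding to its vertices. By the theorem of Knaster *et al.* (1929), closed sets with this property have a common point. At that point all the $H_i$ are equal and positive, so all the differences are positive. □

### A.1. Proof of part (a)

For $\alpha\le a<b\le\beta$, let $S=\min\{(W-a)_+/(b-a),1\}$. Then

$$\bar T(a,b)=\mathbb E\{(W-1)S\}=\mathbb E\{(1-W)(1-S)\}>0,$$

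$$J(a,b)\le(b-a)\,\mathbb E\{\min(S,1-S)\}.$$

The ratio $H=J/\bar T$ is continuous for $a<b$. We show that it tends to 0 uniformly as $b-a\to0$. Fix $\eta>0$ with $[1-2\eta,1+2\eta]\subset(\alpha,\beta)$, and let $b-a<\eta$. There are three cases.

(i) If $b\le1-\eta$, then $\bar T\ge\eta\,\mathbb E(1-S)$, so $H\le(b-a)/\eta$.

(ii) If $a\ge1+\eta$, then $\bar T\ge\eta\,\mathbb E(S)$, and the same bound holds.

(iii) Otherwise $[a,b]\subset[1-2\eta,1+2\eta]$, where $T$ is bounded away from 0, and $J\le b-a$.

Thus $H$ extends continuously by $H(a,a)=0$. Since $W$ takes more than $k$ values, the numbers $H(d_i,d_{i+1})$ never all vanish. Lemma 1, rescaled to $[\alpha,\beta]$, supplies the knots and $\kappa$.

Now use the linear categorization with these knots, and put $X=d_Z$. Then $\mathbb E(X\mid C)=W$. Conditioning on $C$ gives, for $1\le i<k$,

$$\mathbb E\{(X-W)1(Z>i)\}=J(d_i,d_{i+1}),\qquad \mathbb E\{(W-1)1(Z>i)\}=\bar T(d_i,d_{i+1}).$$

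Hence $X-W-\kappa(W-1)$ has integral 0 over each event $\{Z>i\}$, and it also has mean 0. Its conditional mean given $Z$ therefore vanishes, i.e. $X-1=(1+\kappa)(Y-1)$. Taking expectations given $C$ yields $w-1=(1+\kappa)(w_q-1)$, and proposition 1 applies.

### A.2. Proof of part (b)

Write $\Lambda=\int_\alpha^\beta(f/T)^{1/2}$. This is finite, because $T'(x)=(1-x)f(x)$ and so $T$ vanishes linearly at both end points. For $[a,b]\subset[\alpha,\beta]$ we have

$$J(a,b)=f(\xi)(b-a)^2/6\quad\text{for some }\xi\in[a,b].\tag{5}$$

*Upper bound.* For the knots of part (a), equation (5) and Jensen's inequality give

$$(6\kappa)^{1/2}=\frac{f(\xi_i)^{1/2}(d_{i+1}-d_i)}{\bar T(d_i,d_{i+1})^{1/2}}\le f(\xi_i)^{1/2}\int_{d_i}^{d_{i+1}}T^{-1/2}.$$

Summing over $i$ shows that $\kappa=O(k^{-2})$. By equation (5), the lengths of the intervals then tend to 0 uniformly. Uniform continuity of $f$ now gives $(k-1)(6\kappa)^{1/2}\le\Lambda+o(1)$. Since $1-\lambda_k\le\kappa$, the upper bound follows.

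*Lower bound.* Take any safe categorization with at most $k$ classes and share $\lambda=1/(1+\kappa)$. By the upper bound, we need consider only those with $\kappa=O(k^{-2})$.

Put $X=1+(Y-1)/\lambda$. Then $\mathbb E(X\mid C)=W$, so the least value of $X$ is at most $\alpha$ and the greatest is at least $\beta$. Also $\mathbb E(X-W\mid Z)=\kappa\,\mathbb E(W-1\mid Z)$.

Let $a<b$ be consecutive values of $X$ such that $a'=\max(a,\alpha)$ is less than $b'=\min(b,\beta)$. Put $U=\mathbb E\{1(X\ge b)\mid C\}$ and

$$F=\mathbb E\{(X-W)1(X\ge b)\mid C\}=\mathbb E\{(W-X)1(X\le a)\mid C\}.$$

The two expressions for $F$ give

$$F\ge(b-W)U,\qquad F\ge(W-a)(1-U).\tag{6}$$

In particular $F\ge0$. For $a<W<b$, multiply the first inequality by $W-a$ and the second by $b-W$, and add. This gives $(b-a)F\ge(W-a)(b-W)$. Consequently

$$J(a',b')\le J(a,b)\le\mathbb E(F)=\kappa\,\mathbb E\{(W-1)U\}\le\kappa.\tag{7}$$

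By equation (5), $\kappa>0$ and $b'-a'=O(\kappa^{1/2})$. Here and below the constants depend only on $f$.

Let $\delta=\kappa^{1/2}$. By inequalities (6), $U\le F/\delta$ when $W<a'-\delta$, and $1-U\le F/\delta$ when $W>b'+\delta$. Thus, for every $x\in[a',b']$,

$$\mathbb E|U-1(W>x)|\le(b'-a'+2\delta)\max f+\mathbb E(F)/\delta=O(\kappa^{1/2}).$$

Since $W$ is bounded, $\mathbb E\{(W-1)U\}=T(x)+O(\kappa^{1/2})$.

Fix $\varepsilon\in(0,1)$. For all large $k$, expressions (5) and (7) now give

$$(1-\varepsilon)f(x)(b'-a')^2/6\le\kappa\{T(x)+\varepsilon\},\qquad x\in[a',b'].$$

Hence the integral of $\{(1-\varepsilon)f/(T+\varepsilon)\}^{1/2}$ over $[a',b']$ is at most $(6\kappa)^{1/2}$. At most $k-1$ such intervals cover $[\alpha,\beta]$, so

$$(k-1)(6\kappa)^{1/2}\ge\int_\alpha^\beta\left\{\frac{(1-\varepsilon)f}{T+\varepsilon}\right\}^{1/2}.$$

This holds uniformly over the categorizations considered, and $1-\lambda=\kappa/(1+\kappa)$. Letting $k\to\infty$ and then $\varepsilon\to0$ completes the proof. □

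## Appendix B: Proof of theorem 2

### B.1. Proof of part (a)

Let $0\le c_1\le\dots\le c_k\le\infty$, and identify $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism. Consider the $k+1$ functions $\arctan J(c_i,c_{i+1})$, with $J(\infty,\infty)=0$ and $J(-\infty,\infty)=\infty$.

These functions are continuous. This follows from dominated convergence, from $J(a,b)\le\mathbb E(W-a)_+\to0$ as $a\to\infty$, and from $J(-\infty,b)\to\infty$ as $b\to\infty$. The first function vanishes when $c_1=0$, since $W\ge0$. Each of the others vanishes when its interval is empty. They never all vanish, since $W$ takes more than $k$ values. Lemma 1 gives existence, with finite knots and a positive common value.

Suppose that $c'$ is another solution, with common value $\tau'$. Its $k$ knots cannot meet all $k+1$ open intervals $(c_i,c_{i+1})$. One of these intervals therefore lies within an interval of $c'$, so $\tau_k\le\tau'$. By symmetry $\tau_k=\tau'$. The function $J(a,b)$ is strictly increasing in $b$ wherever it is positive. We obtain successively $c_1=c_1',\dots,c_k=c_k'$.

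### B.2. Proof of part (b)

Every class of the linear categorization has positive probability, because $\tau_k>0$. From definition 3, for $i=1,\dots,k$,

$$\mathbb E\{(W-c_i)1(Z=i)\}=J(c_i,c_{i+1})-J(c_{i-1},c_i)=0 .$$

Hence $Y=c_Z$, and $w_q(C)=\mathbb E(c_Z\mid C)$ is $W$ truncated to $[c_1,c_k]$. It follows that

$$R(q)=\tfrac12\{\mathbb E(c_1-W)_++\mathbb E(W-c_k)_+\}=\tau_k .$$

### B.3. Proof of part (c)

For $0<i<k$, define

$$g_i(x)=\begin{cases}0,&x\le c_i,\\ (c_{i+1}-x)/(c_{i+1}-c_i),&c_i<x<c_{i+1},\\ 1,&x\ge c_{i+1}.\end{cases}$$

Note that $g_i$ is decreasing between the two knots. Let $g_0(x)=1(x\ge c_1)$ and $g_k(x)=1(x>c_k)$. The required risk functions are $g_0\circ w,\dots,g_k\circ w$.

Take any categorization with at most $k$ classes. Since $Y$ takes at most $k$ values, it avoids some interval $(a,b)=(c_i,c_{i+1})$. Write $g=g_i$ and use the risk function $g\circ w$. Because $\mathbb E(W-Y\mid Z)=0$, equation (1) gives

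$$P_\Delta-P_q=\mathbb E\{g(W)(W-Y)\}=\mathbb E[\{g(W)-g(Y)\}(W-Y)].\tag{8}$$

If $Y\le a$, then $g(Y)=0$, and the last integrand is

$$g(W)(W-Y)\ge g(W)(W-a)\ge0.$$

If $Y\ge b$, then $g(Y)=1$, and the integrand is

$$\{1-g(W)\}(Y-W)\ge\{1-g(W)\}(b-W)\ge0 .$$

Suppose that $0<i<k$. On the event $a<W<b$, both lower bounds equal $(W-a)(b-W)/(b-a)$. If $i=0$, only the second case occurs, and the bound is $(c_1-W)_+$. If $i=k$, only the first case occurs, and the bound is $(W-c_k)_+$. In every case expression (8) is at least $J(a,b)=\tau_k$. □

## Appendix C: Proof of theorem 3

We may suppose that $\tau_k>0$, so that $\alpha<c_1$ and $c_k<\beta$. Put

$$l_0=\log(c_1/\alpha),\qquad l_i=\log(c_{i+1}/c_i)\ \ (0<i<k),\qquad l_k=\log(\beta/c_k).$$

These sum to at most $\log\Gamma$. Let $\nu_i=\nu(c_i<w<c_{i+1})=\mathbb E\{W1(c_i<W<c_{i+1})\}$.

For $0<a<x<b$,

$$\frac{(x-a)(b-x)}{x(b-a)}\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=\tanh\left\{\frac{\log(b/a)}4\right\},$$

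with equality at $x=\sqrt{ab}$. Hence $\tau_k\le\nu_i\tanh(l_i/4)$ for $0<i<k$. For the outer intervals, bounding $(c_1-W)/W$ and $(W-c_k)/W$ gives

$$\tau_k\le\nu_0\{\exp(l_0)-1\},\qquad \tau_k\le\nu_k\{1-\exp(-l_k)\}.$$

We use the identities

$$\frac1{\exp(l)-1}=\tfrac12\coth(l/2)-\tfrac12,\qquad \frac1{1-\exp(-l)}=\tfrac12\coth(l/2)+\tfrac12 .$$

Since $\sum_i\nu_i\le1$, we obtain

$$\frac1{\tau_k}\ge\tfrac12\coth(l_0/2)+\sum_{i=1}^{k-1}\coth(l_i/4)+\tfrac12\coth(l_k/2)\ge k\coth\left(\frac{\log\Gamma}{4k}\right).$$

The last step is Jensen's inequality for the convex decreasing function $\coth$ on $(0,\infty)$, with weights that sum to $k$. The second inequality of the theorem follows from $\tanh x\le x$.

For equality, let $\gamma=\Gamma^{1/k}$. Give levels $0,\dots,k$ the following probabilities in the exposed population:

$$\nu_0=\frac1{k(\sqrt\gamma+1)},\qquad \nu_i=\frac1k\ \ (0<i<k),\qquad \nu_k=\frac{\sqrt\gamma}{k(\sqrt\gamma+1)} .$$

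In the unexposed population give them probabilities $\nu_i/(\alpha\gamma^i)$, where $\alpha=\sum_i\nu_i\gamma^{-i}$. Then $w(i)=\alpha\gamma^i$. With the knots $c_i=\alpha\gamma^{i-1/2}$, each of the $k+1$ values of $J$ equals

$$\frac{\sqrt\gamma-1}{k(\sqrt\gamma+1)}=\frac1k\tanh\left(\frac{\log\Gamma}{4k}\right).$$

By theorem 2, this is $\tau_k$. □

## References

Brumberg, K., Small, D. S. and Rosenbaum, P. R. (2024) Optimal refinement of strata to balance covariates. *Biometrics*, **80**, ujae061.

Cochran, W. G. (1968) The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*, **24**, 295–313.

Cohen, S. N. and Fausti, E. (2023) Hyperbolic contractivity and the Hilbert metric on probability measures. *Preprint* arXiv:2309.02413.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951) Relations among certain ranges of vector measures. *Pacif. J. Math.*, **1**, 59–74.

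Gabriel, E. E., Peña, J. M. and Sjölander, A. (2022) Bias attenuation results for dichotomization of a continuous confounder. *J. Causal Inf.*, **10**, 515–526.

Geng, Z., Guo, J. and Fung, W.-K. (2002) Criteria for confounders in epidemiological studies. *J. R. Statist. Soc.* B, **64**, 3–15.

Greenland, S. (1980) The effect of misclassification in the presence of covariates. *Am. J. Epidemiol.*, **112**, 564–569.

Kakade, S. M. and Foster, D. P. (2008) Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, **74**, 115–130.

Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929) Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, **14**, 132–137.

Liu, C. (2026) Lost in the bins: treatment effects with discretized covariates. *Preprint* arXiv:2611.14789.

Ogburn, E. L. and VanderWeele, T. J. (2013) Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. *Biometrika*, **100**, 241–248.

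Ou, X. and Nabi, R. (2026) Coarsening bias from variable discretization in causal functionals. *Preprint* arXiv:2602.22083.

Pagès, G. and Wilbertz, B. (2012) Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM J. Numer. Anal.*, **50**, 747–780.

Rosenbaum, P. R. and Rubin, D. B. (1983) The central role of the propensity score in observational studies for causal effects. *Biometrika*, **70**, 41–55.

Rosenbaum, P. R. and Rubin, D. B. (1984) Reducing bias in observational studies using subclassification on the propensity score. *J. Am. Statist. Ass.*, **79**, 516–524.

Rubin, D. B. (1976) Multivariate matching methods that are equal percent bias reducing, I: some examples. *Biometrics*, **32**, 109–120.

Wang, L. and Zhou, X.-H. (2016) Robust estimation of propensity score weights via subclassification. *Preprint* arXiv:1602.06366.
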